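\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\OPT}{OPT}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\cost}{\mathrm{cost}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Tight Trade-offs for Learning Augmented Online Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online fractional set cover with a predicted solution, when every
element lies in at most $d$ sets. Let
$\rho_d=\inf_{u>0}\{u+du/(e^u-1)\}=\ln d+\ln\ln d+1+o(1)$.
For all $d\ge2$ and $\lambda>0$, we show that the best robustness of a
$\frac{\lambda}{1-e^{-\lambda}}$-consistent algorithm is
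$\frac{\rho_{d-1}}{1-e^{-\lambda}}$, up to an additive $\frac{2}{d-1}$.
For a stronger guarantee, which also rewards partly correct predictions, we
find the trade-off exactly. In particular, the optimal competitive ratio
without predictions is exactly $\rho_d$. The algorithms apply to all covering
linear programs with at most $d$ nonzero entries per row, with box constraints
and fractional predictions.
\end{abstract}

\section{Introduction}

An online covering algorithm receives constraints one at a time and must
satisfy each on arrival, by purchases that it cannot undo. A learning
augmented algorithm \cite{LV,PSK} is also handed a predicted solution of
unknown quality. It should pay little more than the prediction (consistency),
and stay competitive however bad the prediction is (robustness). Bamas,
Maggiori and Svensson \cite{BMS} brought predictions into the primal-dual
method, in a framework they call PDLA. Their main theorem concerns fractional
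weighted set cover with every element in at most $d$ sets. It gives consistency
$O(\frac1{1-\delta})$ and robustness $O(\log\frac d\delta)$ for a confidence
parameter $\delta\in(0,1)$. Later work treated covering linear and semidefinite
programs \cite{GLSSZ}, convex objectives \cite{GLS} and several predictions
\cite{AGKP}, again up to unspecified constant factors. Levin observed that
switching between the prediction and an online algorithm is simpler and does
better \cite[Appendix B]{GLSSZ}. A biased switch turns a $\rho$-competitive
algorithm into one that is $(1+\epsilon)$-consistent and
$(1+\frac1\epsilon)\rho$-robust. Optimal trade-offs are known for ski rental
\cite{PSK,BMS,WZ} and for vertex cover under vertex arrivals \cite{LRL}, but to
our knowledge not for set cover. One obstacle is that the optimal ratio was not
known even without predictions.

\paragraph{Online covering without predictions.}
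The primal-dual algorithm of \cite{AAABN,BN} is $O(\log d)$-competitive for
fractional set cover. Gupta and Nagarajan \cite{GN} obtained the same order for
covering linear programs (LPs) with at most $d$ nonzero entries per row. For set
cover, the standard continuous analysis gives the ratio
$(1+\epsilon)\ln(1+d/\epsilon)$ for any $\epsilon>0$ (compare \cite{BCN}).
Optimizing over $\epsilon$ gives
\[
 \rho_d=\min_{u\ge0}\,\{u+d\,\psi(u)\},\qquad\text{where }
 \psi(u)=\frac{u}{e^u-1},\quad\psi(0)=1 .
\]
We have $\rho_1=1$, $\rho_2=2$, $\rho_3\approx2.746$ and
$\rho_d=\ln d+\ln\ln d+1+o(1)$ (Lemma \ref{lem:rho}). The classical lower
bound is $1+\frac12+\dots+\frac1d$. Tang and Zhang \cite{TZ} recently proved
the tight bound $2$ for $d=2$, which is vertex cover under edge arrivals, using
the blueprints of Assadi, Jiang and Xiang \cite{AJX}. We know of no earlier
tight bound for any $d\ge3$.

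\paragraph{Preliminary notions.}
Let $\I$ be the sequence of constraints and $\A$ the predicted solution. For
$J\subseteq\I$, let $\OPT(J)$ be the fractional optimum of the constraints in
$J$. We write $S(\A)$ for the cost of $\A$, and $S(\A,J)\le S(\A)$ for its cost
on the variables that occur in $J$. An algorithm is \emph{$C$-consistent} and
\emph{$R$-robust} if, whenever $\A$ is feasible,
\begin{equation}\label{eq:min}
 \cost\le\min\{C\cdot S(\A),\;R\cdot\OPT(\I)\}.
\end{equation}
A prediction may be good on only part of the input. We call an algorithm
\emph{$(C,R)$-split} if, for every $\A$, feasible or not,
\begin{equation}\label{eq:split}
 \cost\le C\cdot S(\A,J)+R\cdot\OPT(\I\setminus J)
 \qquad\text{for every $J\subseteq\I$ that $\A$ satisfies.}
\end{equation}
The choices $J=\I$ and $J=\emptyset$ give \eqref{eq:min}. The bound of
\cite{BMS} for infeasible predictions has the form \eqref{eq:split} with the
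largest possible $J$. For randomized algorithms, costs are expectations and
the adversary is oblivious.

\paragraph{Our contributions.}
Fix $d\ge2$. As $\lambda$ ranges over $(0,\infty)$, the number
$\frac\lambda{1-e^{-\lambda}}$ takes every value above $1$. Our main result
(Theorems \ref{thm:main} and \ref{thm:lower}) is that the best robustness $R^*$
at this consistency satisfies
\begin{equation}\label{eq:main}
 \frac{\rho_{d-1}}{1-e^{-\lambda}}\;\le\;R^*\;\le\;
 \frac{\rho_{d-1}}{1-e^{-\lambda}}+\frac{2}{d-1}.
\end{equation}
Thus consistency $1+\epsilon$ comes with robustness asymptotic to
$\rho_{d-1}/(2\epsilon)$ as $\epsilon\to0$. This is less than half of what
switching gives. It also shows that the hidden constants in \cite{BMS} cannot
be tuned to reach consistency $1+\epsilon$ with robustness
$O(\log(d/\epsilon))$.

For the split guarantee there is no gap at all. Put $\psi_c(u)=\psi(cu)/c$ and
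\[
 K(c_1,\dots,c_d)=\min_{u\ge0}\Big\{u+\sum_{i=1}^d\psi_{c_i}(u)\Big\}.
\]
For $C\le R$, we show that a $(C,R)$-split algorithm exists if and only if
$K(C,R,\dots,R)\le1$ (Theorems \ref{thm:split} and \ref{thm:lower}). For $d=2$
this reads $1/C+1/R\le1$. Since $K(tc)=K(c)/t$ and $K(1,\dots,1)=\rho_d$, the
symmetric point of the curve is $C=R=\rho_d$. We prove that $\rho_d$ is the
exact competitive ratio without predictions. For set cover the new part of
this statement is the lower bound. For general covering LPs both bounds are
new, to our knowledge.

As in \cite{BMS}, all solutions are fractional. Our algorithms are
deterministic and know $d$. The proofs use one external result, a coupling
theorem of Wang and Wang \cite{WW}, stated as Theorem \ref{thm:WW}.

\section{A layered PDLA method}

\paragraph{The covering problem.}
We minimize $\sum_jw_jx_j$ over the box $0\le x_j\le b_j$, where $w_j>0$ and
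$b_j\in(0,\infty]$. Rows $\sum_ja_jx_j\ge1$ arrive online. Each row has
nonnegative coefficients, at most $d$ of them nonzero, and can be satisfied in
the box. The vector $x$ starts at $0$ and can only increase. The prediction
$\A$ is a vector $p$ in the box. Set cover is the case $a_j\in\{0,1\}$,
$b_j=1$, with sets as variables and elements as rows.

\paragraph{PDLA with layers.}
Algorithm \ref{alg:layer} treats variable $j$ as a stack of levels
$0<t\le b_j$. It owns a fraction $f_j(t)\in[0,1]$ of level $t$, and
$x_j=\int f_j(t)\,dt$. Each iteration of the while loop is called a
\emph{phase} and has its own dual variable. We write $|V|$ for the length of an
interval $V$.

\begin{algorithm}[H]
\caption{\textsc{Layered PDLA for Online Covering.}}\label{alg:layer}
\begin{algorithmic}
\STATE \textbf{Input:} $u\ge0$, \ $0<C\le R$, \ prediction $p$
\STATE \textbf{Initialize:} $\alpha\leftarrow\psi_C(u)$, \
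  $\beta\leftarrow\psi_R(u)$, \ $f_j\leftarrow0$ for all $j$
\FORALL{rows $a$, in order of arrival}
 \WHILE{$\sum_ja_jx_j<1$}
  \STATE $s_j\leftarrow|\{t:f_j(t)=1\}|$ for all $j$, and
    $D\leftarrow1-\sum_ja_js_j$
  \STATE $V_j\leftarrow(s_j,\ \min\{b_j,\,s_j+D/a_j\}]$ if $a_j>0$, and
    $V_j\leftarrow\emptyset$ otherwise
  \STATE $\theta\leftarrow D/\max\{D,\nu(p)\}$, where
    $\nu(x')=\sum_ja_j\,|V_j\cap(0,x'_j]|$
  \STATE Raise a new dual variable $y$ from $0$, and for all $j$ and
    $t\in V_j$ let
   \[
    \frac{\partial f_j(t)}{\partial y}=\frac{a_j}{Dw_j}
    \Big(uf_j(t)+\beta+\theta(\alpha-\beta)\ind{t\le p_j}\Big),
   \]
   until the row is satisfied or $f_j(t)=1$ for some $j$ and $t\in V_j$
 \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm intuition.}
For set cover with an integral prediction, each $f_j$ is constant, $D=1$, and
an element needs at most one phase. The algorithm is then a continuous version
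of the one in \cite{BMS}, with different coefficients. Every set containing the
element gets the additive term $\beta$, and the predicted ones share a bonus
$\alpha-\beta\ge0$. The layers let general LPs behave in the same way, at no
loss in the constants. Every solution of the row must use the windows $V_j$ to
a total extent of at least $D$. This is a knapsack-cover inequality
\cite{CFLP}; such inequalities were used online in \cite{GN}.

\begin{thm}\label{thm:split}
Let $0<C\le R$ satisfy $K(C,R,\dots,R)\le1$, where $R$ is repeated $d-1$ times,
and let $u$ attain this minimum. Then Algorithm \ref{alg:layer} is
$(C,R)$-split. In particular, with $C=R=\rho_d$ it is $\rho_d$-competitive.
\end{thm}
\begin{proof}[Proof sketch]
The cost grows at rate at most $u+\alpha+(d-1)\beta\le1$ per unit of dual. A
level of variable $j$ is full by the time its dual load reaches $Rw_j$. A
predicted level is full by the time its load, weighted by $\theta$, reaches
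$Cw_j$. Appendix \ref{app:layer} has the full proof.
\end{proof}

The next corollary charges the prediction only for the variables that the
instance touches. Already at $\lambda=1$ it implies Theorem 1 of \cite{BMS} for
every value of their parameter.

\begin{cor}\label{cor:touched}
For $d\ge2$ and $\lambda>0$, Algorithm \ref{alg:layer} with suitable parameters
satisfies, for every feasible $\A$,
\[
 \cost\le\min\Big\{\frac{\lambda}{1-e^{-\lambda}}\cdot S(\A,\I),\
 \frac{\rho_{d-1}+2}{1-e^{-\lambda}}\cdot\OPT(\I)\Big\}.
\]
\end{cor}

\section{The consistency-robustness trade-off}

\paragraph{PDLA with a global clock.}
For guarantee \eqref{eq:min} we can do better, because $S(\A)$ is known from
the start. We treat the whole prediction as a pair of skis, and the spending of
Algorithm \ref{alg:layer} outside the prediction as rent. The buying schedule
is the one used for ski rental in \cite{PSK,BMS}. We may assume $S(\A)>0$,
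since the zero vector satisfies no row.

\begin{algorithm}[H]
\caption{\textsc{PDLA with a Global Clock.}}\label{alg:clock}
\begin{algorithmic}
\STATE \textbf{Input:} $\lambda>0$, prediction $p$
\STATE \textbf{Initialize:} $\rho\leftarrow\rho_{d-1}$; choose $v\ge0$ with
  $v+(d-1)\psi(v)=\rho$; let
  $z(y)=\min\big\{1,\frac{e^{\rho y/S(\A)}-1}{e^\lambda-1}\big\}$
\STATE Simulate Algorithm \ref{alg:layer} with $u=v$ and $C=R=1$. Let
  $f_j(t;y)$ be the value of $f_j(t)$ when the dual variables sum to $y$.
\STATE After each row, with $Y$ the current sum of the dual variables, output
 \[
  \hat x_j=\int_0^{b_j}\min\Big\{1,\ z(Y)\ind{t\le p_j}
   +\int_0^Y(1-z(y))\,\partial_yf_j(t;y)\,dy\Big\}\,dt .
 \]
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For $d\ge2$, $\lambda>0$ and every feasible $\A$, Algorithm \ref{alg:clock}
maintains a feasible nondecreasing solution with
\[
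 \cost\le\min\Big\{\frac{\lambda}{1-e^{-\lambda}}\cdot S(\A),\
 \Big(\frac{\rho_{d-1}}{1-e^{-\lambda}}+\frac2{d-1}\Big)\cdot\OPT(\I)\Big\}.
\]
\end{thm}
\begin{proof}[Proof sketch]
The clock satisfies $Y\le\OPT(\I)$. The prediction fills at least one window's
worth of every row, so the rent per unit of time is at most $\rho_{d-1}$.
Spending inside the prediction is harmless for consistency, and it raises the
bound on the total rate by only $\psi(v)\le\frac2{d-1}$. Appendix
\ref{app:clock} has the full proof.
\end{proof}

\section{Matching lower bounds}

\begin{thm}\label{thm:lower}
Let $d\ge2$. Consider randomized algorithms for fractional set cover with every
element in at most $d$ sets.
\begin{enumerate}
\item[(a)] No algorithm is better than $\rho_d$-competitive, even with unit
 weights.
\item[(b)] If a $(C,R)$-split algorithm exists, then $K(C,R,\dots,R)\le1$.
\item[(c)] For $\lambda>0$, every $\frac\lambda{1-e^{-\lambda}}$-consistent
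 algorithm has robustness at least $\frac{\rho_{d-1}}{1-e^{-\lambda}}$.
\end{enumerate}
This holds even if the set system is known in advance, the prediction is a
feasible integral cover, and $\OPT$ is the integral optimum.
\end{thm}

All three parts come from one construction.

\begin{lem}\label{lem:hard}
Let $d\ge1$, $c\in(0,\infty)^d$ and $\epsilon\in(0,1)$. There are a finite
weighted set system, a random sequence $\I$ of its elements, and a random
integral cover $Z$ of $\I$, with the following properties. The sets form $d$
classes, and every element lies in exactly one set of each class. The weight
$w(Z_i)$ of the part of $Z$ in class $i$ is not random. Every online algorithm
has
\[
 \E[\cost]\ge(1-\epsilon)\,K(c)\sum_{i=1}^dc_i\,w(Z_i)>0 .
\]
If all $c_i$ are equal, then all weights are equal.
\end{lem}
\begin{proof}[Proof sketch]
The adversary keeps $n$ candidate covers and labels each set by the candidates
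that contain it. Any $d$ sets whose labels cover all candidates can safely
receive a common element. In each round one random candidate is overwritten by
another, so the size of a label performs a fair random walk. Symmetry and time
averaging reduce any algorithm to one function of the label size per class.
Purchases are irrevocable, so a set is paid for at the maximum of its walk.
What remains is an inequality about $d$ real functions, whose sharp constant is
$K(c)$. Appendix \ref{app:lower} has the full proofs of the lemma and the
theorem.
\end{proof}

Hiding a cover behind symmetries that are revealed one coordinate per round is
the mechanism of \cite{AJX,TZ} for graphs, and we also owe to \cite{AJX} the
use of random walks in such constructions. Our construction is direct and uses
no blueprint. The overwriting step is the Moran process. Label sizes play the
role of posterior probabilities, which \cite{KMPS} use for algorithm design.
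The number $\rho_d$ is also the sharp constant for merging $p$-values by their
harmonic mean \cite{VW}, where sharpness rests on a similar coupling.

\section{Future directions}

We do not know the exact value of $R^*$ inside the interval \eqref{eq:main}. If
consistency is measured against $S(\A,\I)$, the gap between Corollary
\ref{cor:touched} and Theorem \ref{thm:lower}(c) is $2/(1-e^{-\lambda})$, a
relative error of $O(1/\log d)$. For general LPs we show that Algorithm
\ref{alg:layer} has finitely many phases, but we give no polynomial bound.
Finally, our hard instances are very large, and it would be interesting to know
how many sets are needed to force the $\ln\ln d$ term.

\begin{thebibliography}{99}\small
\bibitem{AAABN} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The
online set cover problem. \emph{SIAM J. Comput.} 39(2), 2009.
\bibitem{AGKP} K. Anand, R. Ge, A. Kumar, D. Panigrahi. Online algorithms with
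multiple predictions. \emph{ICML}, 2022.
\bibitem{AJX} S. Assadi, M. Jiang, M. Xiang. Semi-streaming matching in a
single pass II: Greedy is optimal. arXiv:2607.14656, 2026.
\bibitem{BMS} E. Bamas, A. Maggiori, O. Svensson. The primal-dual method for
learning augmented algorithms. \emph{NeurIPS}, 2020.
\bibitem{BCN} N. Buchbinder, S. Chen, J. Naor. Competitive analysis via
regularization. \emph{SODA}, 2014.
\bibitem{BN} N. Buchbinder, J. Naor. Online primal-dual algorithms for covering
and packing. \emph{Math. Oper. Res.} 34(2), 2009.
\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening
integrality gaps for capacitated network design and covering problems.
\emph{SODA}, 2000.
\bibitem{GLSSZ} E. Grigorescu, Y.-S. Lin, S. Silwal, M. Song, S. Zhou.
Learning-augmented algorithms for online linear and semidefinite programming.
\emph{NeurIPS}, 2022. arXiv:2209.10614.
\bibitem{GLS} E. Grigorescu, Y.-S. Lin, M. Song. Learning-augmented algorithms
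for online concave packing and convex covering problems. arXiv:2411.08332, 2024.
\bibitem{GN} A. Gupta, V. Nagarajan. Approximating sparse covering integer
programs online. \emph{Math. Oper. Res.} 39(4), 2014.
\bibitem{KMPS} T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online
algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem{LRL} T. Lu, R. Ren, S. Liu. Learning-augmented algorithms for online
vertex cover. arXiv:2606.22831, 2026.
\bibitem{LV} T. Lykouris, S. Vassilvitskii. Competitive caching with machine
learned advice. \emph{ICML}, 2018.
\bibitem{PSK} M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms
via ML predictions. \emph{NeurIPS}, 2018.
\bibitem{TZ} Z. G. Tang, Y. Zhang. A tight bound on online vertex cover under
edge arrivals. arXiv:2608.04994, 2026.
\bibitem{VW} V. Vovk, R. Wang. Combining $p$-values via averaging.
\emph{Biometrika} 107(4), 2020.
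\bibitem{WW} B. Wang, R. Wang. Joint mixability. \emph{Math. Oper. Res.}
41(3):808--826, 2016.
\bibitem{WZ} A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for
learning-augmented online algorithms. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Missing proofs for the layered method}\label{app:layer}

The lemmas of this section hold for all $u\ge0$ and $0<C\le R$. Note that
$\alpha\ge\beta>0$ and $0<\theta\le1$. Also $D>0$ in every phase, because
$s_j\le x_j$ and the row is not yet satisfied.

\begin{lem}\label{lem:window}
In any phase, if $x'$ lies in the box and satisfies the current row, then
$\nu(x')\ge D$.
\end{lem}
\begin{proof}
Since $x'_j\le b_j$, the $j$th term of $\nu(x')$ equals
$\min\{D,\,a_j(x'_j-s_j)^+\}$. If some term equals $D$, we are done. Otherwise
$\nu(x')\ge\sum_ja_j(x'_j-s_j)\ge D$.
\end{proof}

\begin{lem}\label{lem:finite}
Every $f_j$ remains a nonincreasing step function with values in $[0,1]$, and
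every row is satisfied after finitely many phases.
\end{lem}
\begin{proof}
We take steps to be open on the left and closed on the right. Inside $V_j$, the
levels obey linear differential equations that differ only in the constant
term, and this term is nonincreasing in $t$. So the order of their values is
preserved. Levels to the left of $V_j$ have value $1$, and levels to its right
do not change. This proves the first claim. By Lemma \ref{lem:window} some
window is nonempty. Its levels grow at rate at least $a_j\beta/(Dw_j)>0$, so
each phase ends.

Fix a row. Let $G_j$ consist of $p_j$, $b_j$ and the breakpoints of $f_j$ when
the row arrives. From one phase to the next, the left end $s_j$ of $V_j$ does
not decrease, and its right end
$\min\{b_j,(1-\sum_{k\ne j}a_ks_k)/a_j\}$ does not increase. The windows are
therefore nested, and all breakpoints of $f_j$ in the interior of the current
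window belong to $G_j$. When a level of $V_j$ becomes full, $s_j$ thus advances
either to a new point of $G_j$ or to $s_j+D/a_j$. The first happens finitely
often, and the second satisfies the row.
\end{proof}

\begin{lem}[Primal increase]\label{lem:primal}
The cost grows at rate at most $u+\alpha+(d-1)\beta$ per unit of dual. If $p$
satisfies the current row, then the cost outside the prediction,
$\sum_jw_j\int_{p_j}^{b_j}f_j$, grows at rate at most $u+(d-1)\beta$.
\end{lem}
\begin{proof}
Throughout a phase,
\[
 \sum_ja_j\int_{V_j}f_j\le\sum_ja_j(x_j-s_j)\le D,\qquad
 \sum_ja_j|V_j|\le dD,\qquad\theta\nu(p)\le D .
\]
The cost grows at rate
\[
 \frac1D\Big(u\sum_ja_j\int_{V_j}f_j+\beta\sum_ja_j|V_j|
 +(\alpha-\beta)\,\theta\nu(p)\Big)\le u+d\beta+(\alpha-\beta).
\]
On the levels $t>p_j$ the third term is absent, and the second is
$\beta(\sum_ja_j|V_j|-\nu(p))$. If $p$ satisfies the row, this is at most
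$\beta(d-1)D$ by Lemma \ref{lem:window}.
\end{proof}

For $J\subseteq\I$, let $y(J)$ be the sum of the dual variables of all phases
of the rows in $J$.

\begin{lem}[Dual bounds]\label{lem:dual}
For every $J\subseteq\I$ we have $y(J)\le R\cdot\OPT(J)$. If $p$ satisfies $J$,
then also $y(J)\le C\cdot S(\A,J)$.
\end{lem}
\begin{proof}
Mark the data of phase $q$ with the index $q$. Let
$\Phi_c(f)=\int_0^f\frac{d\xi}{u\xi+\psi_c(u)}$. Direct integration gives
$\Phi_c(1)=c$, also when $u=0$. If $t\in V^q_j$, then $\Phi_R(f_j(t))$ grows at
rate at least $a^q_j/(D_qw_j)$ during phase $q$. If in addition $t\le p_j$,
then $\Phi_C(f_j(t))$ grows at rate at least $\theta_qa^q_j/(D_qw_j)$, because
$uf+\beta+\theta(\alpha-\beta)\ge\theta(uf+\alpha)$. Since $f_j(t)\le1$,
\begin{equation}\label{eq:load}
 \sum_{q:\,t\in V^q_j}\frac{a^q_jy_q}{D_q}\le Rw_j\ \ \text{for all }t,
 \qquad
 \sum_{q:\,t\in V^q_j}\frac{\theta_qa^q_jy_q}{D_q}\le Cw_j\ \
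 \text{for }t\le p_j .
\end{equation}
Now let $q$ range over the phases of $J$, and let $x^*$ be optimal for $J$. By
Lemma \ref{lem:window} and \eqref{eq:load},
\[
 y(J)\le\sum_q\frac{y_q\,\nu_q(x^*)}{D_q}
 =\sum_j\int_0^{x^*_j}\sum_{q:\,t\in V^q_j}\frac{a^q_jy_q}{D_q}\,dt
 \le R\sum_jw_jx^*_j .
\]
If $p$ satisfies $J$, then $\theta_q\nu_q(p)=D_q$ in all these phases. Hence
\[
 y(J)=\sum_j\int_0^{p_j}\sum_{q:\,t\in V^q_j}\frac{\theta_qa^q_jy_q}{D_q}\,dt
 \le C\cdot S(\A,J),
\]
as only variables that occur in $J$ contribute.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
By Lemma \ref{lem:finite} the solution is feasible and stays in the box. We
have $u+\alpha+(d-1)\beta\le1$, so Lemma \ref{lem:primal} gives
$\cost\le y(J)+y(\I\setminus J)$. Lemma \ref{lem:dual} now gives
\eqref{eq:split}. For the last claim, note that $K(\rho_d,\dots,\rho_d)=1$ and
take $J=\emptyset$.
\end{proof}

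\begin{proof}[Proof of Corollary \ref{cor:touched}]
Put $\Lambda=1/(1-e^{-\lambda})$, $\rho=\rho_{2d-2}$, $C=\lambda\Lambda$ and
$R=\rho\Lambda$. By Lemma \ref{lem:rho}, $\rho_d\le\rho\le\rho_{d-1}+2$. If
$C>R$, the $(\rho_d,\rho_d)$-split algorithm suffices. Otherwise it is enough
to show $K(C,R,\dots,R)\le1$. Choose $v\ge0$ with $v+(2d-2)\psi(v)=\rho$, and
set $\sigma=v/\rho\in[0,1]$ and $u=\sigma/\Lambda$. Then
$(d-1)\psi_R(u)=(d-1)\psi(v)/R=\frac{1-\sigma}{2\Lambda}$, so
\[
 u+\psi_C(u)+(d-1)\psi_R(u)
 =\frac1\Lambda\Big(\frac12+\frac1\lambda
  \Big(\frac{\lambda\sigma}2+\psi(\lambda\sigma)\Big)\Big).
\]
The function $\frac\xi2+\psi(\xi)=\frac\xi2\coth\frac\xi2$ increases on
$[0,\infty)$. The right side is therefore at most its value at $\sigma=1$,
which is $\frac1\Lambda(1+\frac1{e^\lambda-1})=1$.
\end{proof}

\section{Missing proof for the trade-off}\label{app:clock}

\begin{proof}[Proof of Theorem \ref{thm:main}]
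Write $S=S(\A)$ and $\Lambda=1/(1-e^{-\lambda})$, and let $x$ be the simulated
solution. The vector $\hat x$ is nondecreasing and lies in the box. Since $z$
is nondecreasing, the minimum in the definition of $\hat x_j$ is at least
$z(Y)\ind{t\le p_j}+(1-z(Y))f_j(t;Y)$. Hence $\hat x\ge z(Y)p+(1-z(Y))x$, and
$\hat x$ is feasible.

For $y<\lambda S/\rho$ we have $Sz'(y)+\rho(1-z(y))=\rho\Lambda$. For larger
$y$ we have $z(y)=1$. Putting $Q(Y)=\int_0^Y(1-z(y))\,dy$, we get
\begin{equation}\label{eq:ski}
 S\,z(Y)+\rho\,Q(Y)=\Lambda\min\{\rho Y,\lambda S\}\qquad\text{for all }Y\ge0.
\end{equation}

\emph{Robustness.} In the simulation $\alpha=\beta=\psi(v)$. By Lemma
\ref{lem:primal} its cost grows at rate at most $\rho+\psi(v)$. So
\[
 \cost\le S\,z(Y)+(\rho+\psi(v))\,Q(Y)\le(\Lambda\rho+\psi(v))\,Y .
\]
Lemma \ref{lem:dual} with $R=1$ gives $Y\le\OPT(\I)$, and Lemma \ref{lem:rho}
gives $\psi(v)\le\frac2{d-1}$.

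\emph{Consistency.} Because of the truncation at $1$, the levels $t\le p_j$
cost at most $S$ in total. By the second part of Lemma \ref{lem:primal}, the
other levels cost at most $\rho\,Q(Y)\le\rho\,Q(\lambda S/\rho)$. By
\eqref{eq:ski}, $S+\rho\,Q(\lambda S/\rho)=\lambda\Lambda S$.
\end{proof}

\section{Optimality bounds}\label{app:lower}

For $d=1$ we have $K(c)=1/c_1$, and one set with one element proves Lemma
\ref{lem:hard}. In Sections \ref{sec:ineq}--\ref{sec:analysis} we assume
$d\ge2$. Replacing $c$ by $K(c)\,c$, we also assume $K(c)=1$.

\subsection{A sharp inequality}\label{sec:ineq}

\begin{thm}[{Wang and Wang \cite[Theorem 3.2]{WW}}]\label{thm:WW}
For $i=1,\dots,d$, let $F_i$ be a distribution with mean $m_i$ and a decreasing
density on its bounded support $[\ell_i,r_i]$. Suppose that
\[
 \sum_i\ell_i+\max_i(r_i-\ell_i)\le\sum_im_i\le\sum_ir_i-\max_i(r_i-\ell_i).
\]
Then there are random variables $X_i\sim F_i$ on a common probability space
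with $\sum_iX_i=\sum_im_i$ almost surely.
\end{thm}

\begin{lem}\label{lem:ineq}
There are $W_1,\dots,W_d>0$ with $\sum_ic_iW_i=1$, all equal if the $c_i$ are
equal, with the following property. Let $H_1,\dots,H_d:(0,3]\to[0,1]$ be
measurable, and suppose that
\begin{equation}\label{eq:H}
 \sum_iH_i(z_i)\ge1\qquad\text{whenever}\qquad\sum_i\frac{W_i}{z_i}\ge1 .
\end{equation}
Then $\sum_i\int_0^3H_i\ge1$.
\end{lem}
\begin{proof}
Let $u\ge0$ minimize $F(u)=u+\sum_i\psi_{c_i}(u)$. Since $F'(0)=1-d/2$, either
$u>0$ and $F'(u)=0$, or $u=0$ and $d=2$. Put
\[
 \ell_i=\psi_{c_i}(u),\qquad r_i=\ell_i+u=\ell_ie^{c_iu},\qquad
 W_i=\ell_ir_i,\qquad\mu_i=\frac{\ell_i}{\ell_i+r_i}.
\]
Then $u+\sum_i\ell_i=1$, so $0<\ell_i\le r_i\le1$. We claim that
\begin{equation}\label{eq:foc}
 \sum_ic_iW_i=1\qquad\text{and}\qquad\sum_i\mu_i\le1 .
\end{equation}
If $u=0$, this holds because $c_iW_i=\ell_i$, $\mu_i=\frac12$ and $d=2$. Let
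$u>0$. Differentiation gives $u\,\psi_{c_i}'(u)=\ell_i-c_iW_i$, so $F'(u)=0$ is
the first claim. The inequality $\ln\frac r\ell\ge\frac{2(r-\ell)}{r+\ell}$ for
$r\ge\ell>0$ gives $c_i\ge2/(\ell_i+r_i)$. Therefore
$c_iW_i\ge\frac{2\ell_ir_i}{\ell_i+r_i}=\ell_i+u\mu_i$. Summing gives
$1\ge1-u+u\sum_i\mu_i$, which is the second claim.

\emph{The intervals $[\ell_i,r_i]$.} We show that
\begin{equation}\label{eq:middle}
 \sum_i\int_{\ell_i}^{r_i}H_i\ge u .
\end{equation}
Assume $u>0$. Let $F_i$ be the law of $W_i/z$ for $z$ uniform on
$[\ell_i,r_i]$. It has the decreasing density $W_i/(u\xi^2)$ on $[\ell_i,r_i]$,
and its mean is $\frac{W_i}u\ln\frac{r_i}{\ell_i}=c_iW_i$. The means sum to
$1$, while $\sum_i\ell_i+u=1$ and $\sum_ir_i-u=1+(d-2)u\ge1$. Theorem
\ref{thm:WW} gives $X_i\sim F_i$ with $\sum_iX_i=1$. By \eqref{eq:H},
$\sum_iH_i(W_i/X_i)\ge1$ almost surely. Each $W_i/X_i$ is uniform on
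$[\ell_i,r_i]$, so taking expectations gives \eqref{eq:middle}.

\emph{The remaining intervals.} Let $0\le t<\ell_i+r_i$ and $j\ne i$. The
convex functions $W_i/z$ and $W_j/z$ lie above their tangents at $\ell_i$ and
$r_j$ respectively, so
\[
 \frac{W_i}{\ell_i-\mu_it}\ge r_i+(1-\mu_i)t,\qquad
 \frac{W_j}{r_j+(1-\mu_j)t}\ge\ell_j-\mu_jt .
\]
Both denominators lie in $(0,3]$. The right sides, for $i$ and all $j\ne i$,
add up to $1+t(1-\sum_k\mu_k)\ge1$. By \eqref{eq:H},
\[
 H_i(\ell_i-\mu_it)+\sum_{j\ne i}H_j\big(r_j+(1-\mu_j)t\big)\ge1 .
\]
Multiplying by $\mu_i$ and integrating over $t\in[0,\ell_i+r_i)$ gives
\[
 \int_0^{\ell_i}H_i+\sum_{j\ne i}\frac{\mu_i}{1-\mu_j}\int_{r_j}^3H_j\ge\ell_i .
\]
Sum over $i$ and use $\sum_{i\ne j}\mu_i\le1-\mu_j$. We get
$\sum_i\big(\int_0^{\ell_i}H_i+\int_{r_i}^3H_i\big)\ge\sum_i\ell_i=1-u$.
Adding \eqref{eq:middle} finishes the proof.
\end{proof}

\subsection{The instance}

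Fix integers $n\ge2$ and $T\ge1$, to be chosen later.

\paragraph{Sets and elements.}
There is one set for each triple $(i,s,\pi)$. Here $i\in[d]$ is its
\emph{class}, $s\in[T]$ is its \emph{birth round}, and its \emph{address}
$\pi=(\pi_1,\dots,\pi_T)$ is a sequence of permutations of $[n]$. Its weight is
$W_i$. Each class has $N=T(n!)^T$ sets. For every choice of one set from each
class, the universe has an element that lies in exactly those $d$ sets.

\paragraph{Labels.}
A \emph{copy map} $\phi:[n]\to[n]$ sends some point $\xi$ to some $\xi'\ne\xi$
and fixes all other points. The adversary draws independent uniform copy maps
$\phi_1,\dots,\phi_T$. In each round $t\ge s$, the set $(i,s,\pi)$ has a label
$U_t\subseteq[n]$, given by
\[
 U_s=\{\pi_s(1)\},\qquad U_t=\pi_t\big(\phi_t^{-1}(U_{t-1})\big)
 \quad\text{for }t>s .
\]

\paragraph{Arrivals.}
A \emph{block of round $t$} consists of all sets with birth round at most $t$
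and a given value of $(\pi_{t+1},\dots,\pi_T)$. In round $t=1,\dots,T$, an
element arrives if it has not arrived yet, its $d$ sets lie in one block of
round $t$, and their labels $U_t$ have union $[n]$. Within a round, elements
arrive in a fixed order. The input up to round $t$ thus depends only on
$\phi_1,\dots,\phi_t$.

\paragraph{The cover.}
Let $Z$ consist of the sets with $1\in U_T$. Consider an element that arrives
in round $t$. In all later rounds, the same preimages and permutations are
applied to the labels of its $d$ sets. The union of these labels therefore
remains $[n]$, and one of the sets is in $Z$. So $Z$ covers $\I$.

\subsection{Analysis of the instance}\label{sec:analysis}

Let $\kappa_0=1,\kappa_1,\dots$ be the Markov chain on $\{0,\dots,n\}$ that
moves from $k$ to each of $k\pm1$ with probability $\frac{k(n-k)}{n(n-1)}$, and
otherwise stays. It is a martingale and is absorbed at $0$ or $n$ almost
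surely. By optional stopping, its maximum $\kappa^*$ satisfies
\begin{equation}\label{eq:ruin}
 \Pr[\kappa^*\ge k]=1/k\qquad\text{for }k=1,\dots,n.
\end{equation}
Let $|U|=k$ and let $\phi$ send $\xi$ to $\xi'$. The size of $\phi^{-1}(U)$ is
$k+1$ if $\xi'\in U$ and $\xi\notin U$, it is $k-1$ if $\xi\in U$ and
$\xi'\notin U$, and it is $k$ otherwise. So $|\phi^{-1}(U)|$ is one step of the
chain from $k$ in each of two situations:
\begin{enumerate}
\item[(i)] $\phi$ is fixed and $U$ is a uniform $k$-subset;
\item[(ii)] $U$ is fixed and $\phi$ is uniform.
\end{enumerate}

Fix an algorithm. For the analysis only, draw a uniform address $\pi$,
independently of the copy maps and of the algorithm's coins. Let $\mathcal G_t$
consist of the coins, $\phi_1,\dots,\phi_t$ and $\pi_{t+1},\dots,\pi_T$. It
determines the algorithm's solution after round $t$. It also determines the
block $B_t$ of round $t$ selected by $\pi$, and the labels of all sets of
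$B_t$ in that round.

\begin{lem}\label{lem:walk}
Fix $i$ and $s\le t$. Let $U_s,\dots,U_T$ be the labels of the random set
$(i,s,\pi)$, and let $k_\tau=|U_\tau|$. Given $\mathcal G_t$, the sequence
$(k_s,\dots,k_T)$ has the law of $(\kappa_0,\dots,\kappa_{T-s})$. Given
$\mathcal G_t$ and this whole sequence, $U_t$ is a uniform $k_t$-subset.
\end{lem}
\begin{proof}
Condition on $\mathcal G_t$. Then $\pi_s,\dots,\pi_t$ and
$\phi_{t+1},\dots,\phi_T$ are still independent and uniform. For
$s\le\tau\le t$, the permutation $\pi_\tau$ is independent of
$k_s,\dots,k_\tau$ and of the subset to which it is applied. So $U_\tau$ is a
uniform $k_\tau$-subset given $k_s,\dots,k_\tau$. For $\tau<t$, situation (i)
shows that $k_{\tau+1}$ is a step of the chain given $k_s,\dots,k_\tau$. For
$\tau\ge t$, situation (ii) shows that $k_{\tau+1}$ is a step of the chain
given $U_s,\dots,U_\tau$. In particular the later sizes depend on $U_t$ only
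through $k_t$, so conditioning on them keeps $U_t$ uniform.
\end{proof}

With $t=T$, the lemma gives $\Pr[1\in U_T\mid\mathcal G_T]=\E[\kappa_{T-s}]/n
=1/n$. So for every outcome of the copy maps, $Z$ contains exactly a $1/n$
fraction of each class. Hence
\begin{equation}\label{eq:bench}
 w(Z_i)=W_iN/n,\qquad\sum_ic_i\,w(Z_i)=N/n .
\end{equation}

\begin{lem}\label{lem:static}
There are functions $h_1,\dots,h_d:\{0,\dots,n\}\to[0,1]$ such that
$\sum_ih_i(k_i)\ge1$ whenever $\sum_ik_i\ge n$, and such that for every integer
$0\le L<T$,
\[
 \E[\cost]\ge N\sum_iW_i\Big(\E[h_i(\kappa^*)]-\delta_L-\frac LT\Big),
 \qquad\text{where }\delta_L=\Pr[0<\kappa_L<n].
\]
\end{lem}
\begin{proof}
For $U\subseteq[n]$, let $m_{t,i}(U)$ be the least value, after round $t$, of a
set of class $i$ in $B_t$ whose label in that round is $U$. Let it be $1$ if
there is no such set. The function $m_{t,i}$ is determined by $\mathcal G_t$.
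Define
\[
 h_{t,i}(k)=\binom nk^{-1}\sum_{|U|=k}\E[m_{t,i}(U)],\qquad
 h_i=\frac1T\sum_{t=1}^Th_{t,i}.
\]
If $U^1\cup\dots\cup U^d=[n]$, then $\sum_im_{t,i}(U^i)\ge1$. Indeed, either
some term is $1$, or the common element of the $d$ minimizing sets has arrived
by round $t$. If $\sum_ik_i\ge n$, there are such subsets with $|U^i|=k_i$.
Apply one uniform permutation to all of them and take expectations. This gives
$\sum_ih_{t,i}(k_i)\ge1$, and averaging over $t$ proves the first claim.

Let $X_{i,s}$ be the final value of the random set $(i,s,\pi)$. Values never
decrease, so $X_{i,s}\ge m_{t,i}(U_t)$ for every $t\ge s$. By Lemma
\ref{lem:walk}, the tuple $(U_t,k_s,\dots,k_T)$ is independent of
$\mathcal G_t$, and $U_t$ is uniform given the sizes. Hence
\[
 \E[X_{i,s}\mid k_s,\dots,k_T]\ge h_{t,i}(k_t)\qquad\text{for all }s\le t\le T.
\]
The left side does not depend on $t$, so we may take the maximum over $t$. For
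$s\le T-L$ this gives
$\E[X_{i,s}]\ge\E\max_{0\le\tau\le L}h_{s+\tau,i}(\kappa_\tau)$. Therefore
\[
 \sum_{s=1}^T\E[X_{i,s}]
 \ge\E\max_{0\le\tau\le L}\sum_{s=1}^{T-L}h_{s+\tau,i}(\kappa_\tau)
 \ge T\cdot\E\max_{0\le\tau\le L}h_i(\kappa_\tau)-L .
\]
The last step holds because the inner sum omits $L$ of the $T$ terms of
$Th_i(\kappa_\tau)$, each at most $1$. If the chain is absorbed by time $L$, it
has visited $\kappa^*$ by then. So the last expectation is at least
$\E[h_i(\kappa^*)]-\delta_L$. Finally,
$\E[\cost]=(n!)^T\sum_iW_i\sum_s\E[X_{i,s}]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
Take $n$ so large that $(n+d)W_i\ge3$ for all $i$. With $h_i$ from Lemma
\ref{lem:static}, define
\[
 H_i(z)=h_i\big(\min\{n,\lfloor(n+d)W_i/z\rfloor\}\big)\qquad(z>0).
\]
If $\sum_iW_i/z_i\ge1$, then the $d$ floors sum to at least $n$, and so do
their truncations at $n$. Thus \eqref{eq:H} holds. If $z$ is uniform on
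$(0,(n+d)W_i]$, then by \eqref{eq:ruin} the argument of $h_i$ has the law of
$\kappa^*$. Lemma \ref{lem:ineq} gives
\[
 (n+d)\sum_iW_i\,\E[h_i(\kappa^*)]=\sum_i\int_0^{(n+d)W_i}H_i\ge1 .
\]
By Lemma \ref{lem:static} and \eqref{eq:bench},
\[
 \frac{\E[\cost]}{\sum_ic_i\,w(Z_i)}\ge\frac n{n+d}
 -n\Big(\delta_L+\frac LT\Big)\sum_iW_i .
\]
The right side does not depend on the algorithm. It exceeds $1-\epsilon$ if we
choose first $n$, then $L$, then $T$ large enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Part (a).}
Apply Lemma \ref{lem:hard} with $c=(1,\dots,1)$. All weights are equal,
$\OPT(\I)\le w(Z)$, and $\E[\cost]\ge(1-\epsilon)\rho_d\,w(Z)$. Let
$\epsilon\to0$.

\paragraph{Part (b).}
Apply Lemma \ref{lem:hard} with $c=(C,R,\dots,R)$. Let $\A$ consist of all sets
of class $1$, which is a feasible cover. Let $J$ consist of the arriving
elements whose set of class $1$ is in $Z$. Then $S(\A,J)\le w(Z_1)$ and
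$\OPT(\I\setminus J)\le\sum_{i\ge2}w(Z_i)$. By \eqref{eq:split},
$\E[\cost]\le\sum_ic_i\,w(Z_i)$. Hence $(1-\epsilon)K(c)\le1$ for every
$\epsilon$.

\paragraph{Part (c).}
We follow the ski rental lower bounds of \cite{BMS,WZ}, with a whole hard
instance in place of each day. Apply Lemma \ref{lem:hard} with $d-1$ classes
and $c=(1,\dots,1)$, and put $\rho'=(1-\epsilon)\rho_{d-1}$. Scale the weights
so that $w(Z)=1/\rho'$. Every online algorithm then has expected cost at least
$1$ on this instance. Let $w_0$ be the total weight of its sets.

For a large $M$, take $m=\lfloor\lambda M\rfloor$ disjoint copies of the set
system. Add a set $P$ of weight $M$ that contains all their elements and one
private element. Every element lies in at most $d$ sets. The prediction is
$\A=\{P\}$. Present independent hard sequences for the copies $1,\dots,m$ in
turn, and then the private element. Suppose the algorithm is $C$-consistent and
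$R$-robust, where $C=\lambda/(1-e^{-\lambda})$. Let $z_k$ be the expected value
of $x_P$ after $k$ copies, with $z_0=0$, and let $g_k=\sum_{i<k}(1-z_i)$.

Condition on the history before copy $k$, and let $\zeta$ be the value of $x_P$
at that time. If $\zeta<1$, assign to each set $S$ of copy $k$ the value
$\min\{1,(x_S+x_P-\zeta)/(1-\zeta)\}$. These values do not decrease, and they
cover every arriving element of the copy without using $P$. They define an
online algorithm for the copy, so their expected cost is at least $1$. Multiply
by $1-\zeta$ and average over histories; the case $\zeta=1$ is trivial. We find
that the expected spending on the sets of copy $k$, by the end of that copy, is
at least $1-z_{k-1}-w_0(z_k-z_{k-1})$. After $k$ copies, the expected spending
outside $P$ is therefore at least $g_k-w_0$.

The input may stop after $k$ copies, and then $\OPT\le k/\rho'$. With
$\gamma=R/\rho'$, robustness gives
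\[
 Mz_k+g_k-w_0\le\gamma k\qquad(0\le k\le m).
\]
Put $\Delta_k=g_k-w_0-\gamma k-(\gamma-1)M$. The last inequality says that
$1-z_k-\gamma\ge\Delta_k/M$. Its left side is $\Delta_{k+1}-\Delta_k$, so
\[
 \Delta_m\ge(1+1/M)^m\Delta_0=-(1+1/M)^m\big(w_0+(\gamma-1)M\big).
\]
The private element forces $x_P=1$. Consistency gives
\[
 CM\ge M+g_m-w_0=\gamma M+\gamma m+\Delta_m .
\]
Divide by $M$ and let $M\to\infty$ to get
$C\ge\gamma(1+\lambda)-(\gamma-1)e^\lambda$. Equivalently,
\[
 \gamma\,(e^\lambda-1-\lambda)\ge e^\lambda-C
 =\frac{e^\lambda-1-\lambda}{1-e^{-\lambda}} .
\]
Thus $R\ge\rho'/(1-e^{-\lambda})$, and we let $\epsilon\to0$. \qed

\section{A technical lemma}

\begin{lem}\label{lem:rho}
The sequence $\rho_k$ is nondecreasing, with $\rho_1=1$ and $\rho_2=2$. If $v$
attains the minimum that defines $\rho_k$, then $\psi(v)\le2/k$. Moreover
$\rho_{2k}\le\rho_k+2$, and $\rho_k=\ln k+\ln\ln k+1+o(1)$ as $k\to\infty$.
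\end{lem}
\begin{proof}
Monotonicity holds because $\psi>0$. We have $u+\psi(u)=u/(1-e^{-u})\ge1$ and
$u+2\psi(u)=u\coth\frac u2\ge2$, with equality at $u=0$. For $k\le2$ we have
$\psi(v)\le1\le2/k$. For $k\ge3$, the derivative of $u+k\psi(u)$ at $0$ is
$1-k/2<0$. So $v>0$ and
\[
 1=-k\psi'(v)=k\psi(v)\chi(v),\qquad\text{where }
 \chi(v)=\frac1{1-e^{-v}}-\frac1v=\frac12+\frac12\coth\frac v2-\frac1v
 \ge\frac12 .
\]
Hence $\psi(v)\le2/k$ for all $k$, and
$\rho_{2k}\le v+2k\psi(v)\le\rho_k+2$. As $k\to\infty$, the bound on $\psi(v)$
forces $v\to\infty$. Then $\chi(v)\to1$ and $k\psi(v)\to1$. Taking logarithms
gives $v=\ln k+\ln v+o(1)=\ln k+\ln\ln k+o(1)$, and $\rho_k=v+k\psi(v)$ has the
stated form.
\end{proof}

\end{document}
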